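\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\CD}{{}_0^C\!D_t^\alpha}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{\textbf{A Riccati Criterion for Time-varying Fractional-order Interval Implicit Projection Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent\textbf{Abstract.} We consider Caputo implicit projection neural networks whose constraint set is a box translated linearly by the state. The connection matrix varies arbitrarily in time within given intervals, and the input varies arbitrarily as well. Robust Mittag-Leffler stability, meaning that any two trajectories approach each other at a uniform Mittag-Leffler rate, is shown to be equivalent to uniform attractivity. The orders in $(0,1]$ at which it holds form a relatively open, possibly empty, interval with left endpoint zero. The main theorem says that this interval is nonempty if and only if the matrix Riccati equation $Z'=Z^2$, started from the polytope of linearizations, can be enclosed in a bounded invariant family of convex sets up to time one. An equivalent certificate involves finitely many steps of a recursion. When only one row of the linearization varies, the criterion reduces to an eigenvalue test. When two rows vary, robust stability can fail at every order although all frozen linearizations are Hurwitz.

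\medskip
\noindent\textbf{Key Words and Phrases:} Interval implicit projection neural networks, time-varying uncertainty, Caputo differential inclusion, Mittag-Leffler stability, converse theorem, Riccati equation.

\noindent\hrulefill

\section{Introduction}

We study the following fractional-order interval implicit projection neural network (FIIPNN) in $\R^n$:
\begin{equation}\label{net}
\left\{
\begin{array}{l}
\CD x(t)=P_{K(x(t))}\left[x(t)-A(t)x(t)-a(t)\right]-x(t),\quad t\ge0,\\
x(0)=x_0.
\end{array}
\right.
\end{equation}
Here $\alpha\in(0,1]$, $\CD$ is the Caputo derivative, and $P_{K(x)}$ is the projection onto $K(x)=Hx+K$, where $H$ is a matrix and $K$ is a box. The input $a(t)$ is arbitrary, and all that is known about $A(t)$ is that it lies in
$$
A_I=\left\{(a_{ij})_{n\times n}\ \middle|\ \underline a_{ij}\le a_{ij}\le\overline a_{ij}\right\}.
$$
Three particular cases should be mentioned.
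\begin{itemize}
\item[(i)] For constant $A$ and $a$, one obtains the system of Wu, Li and Huang \cite{WLH}, with its two state vectors stacked and its step sizes absorbed into $A$ and $a$.
\item[(ii)] If in addition $H=0$, one obtains the interval network of \cite{WZH}. For $\alpha=1$ this is an affine projection dynamical system of the type used by Friesz et al.\ \cite{FBMT} for traffic adjustment.
\item[(iii)] If $K=\R^n$, then \eqref{net} is a linear Caputo system with a time-varying interval matrix.
\end{itemize}

In \cite{WLH}, Mittag-Leffler stability is derived from a weighted diagonal dominance condition. The argument compares two trajectories in a fixed norm, so it also applies when the coefficients move inside their intervals, as travel costs and demands do. However, the condition does not involve $\alpha$. It cannot detect a network that owes its stability to memory. The same is true of criteria based on a convex Lyapunov function of the state \cite{CDSZ,TT}. Spectral and matrix inequality tests \cite{Mat,LC} do depend on the order, but they concern constant matrices. Small time-dependent perturbations are treated in \cite{CDT}, and sufficient conditions for switched systems are proposed in \cite{HTV}.

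For linear inclusions of order one, the converse theorem of Molchanov and Pyatnitskiy \cite{MP} shows that a common convex Lyapunov function is necessary as well as sufficient. This is false for $\alpha<1$, even for a single matrix, and we know of no earlier substitute for it. It is therefore natural to ask exactly which uncertain networks are stabilized by memory.

Our purpose is to answer this question for \eqref{net}. Call the network robustly Mittag-Leffler stable if any two trajectories with the same data approach each other at a Mittag-Leffler rate, uniformly over all time-varying $A(\cdot)$ and $a(\cdot)$. Let $\cB$ be the polytope of linearizations of the projection term, defined in \eqref{B} below. We prove the following.
\begin{enumerate}[(1)]
\item At each order, robust Mittag-Leffler stability is equivalent to uniform attractivity, and also to finiteness of an input-output gain (Theorem \ref{equiv}).
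\item Robust stability at one order implies it at all smaller orders. Thus there is a critical order (Theorem \ref{order}).
\item The critical order is positive if and only if the solutions of $Z'=Z^2$ that start in $\cB$ stay bounded up to time one when convex combinations may be formed at every instant. This property has a finite certificate, which also gives a lower bound for the critical order (Theorem \ref{main}).
\end{enumerate}
The third statement is the main result. It is a converse theorem in which convexity is imposed on sets of matrices, rather than on a function of the state. If only one row of $\cB$ varies, the criterion reduces to the absence of real eigenvalues in $[1,\infty)$. If two rows vary, even Hurwitz stability of every frozen linearization is not enough.

Several ideas in the proofs have precedents. The comparison of orders builds on the subordination principle for a constant operator \cite{Baz} and on chronological Feynman--Kac formulae \cite{Kol}; here the system being averaged is itself fractional. The hierarchical matrices we use come from the potential theory of ultrametric chains \cite{DMS}. The successive averaging over separated scales resembles sequential lamination in the theory of composites \cite{Mil}. For a constant operator, the appearance of the resolvent as $\alpha\to0$ is studied in \cite{Li}.

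Section 2 contains notation and two auxiliary lemmas. The results above are proved in Section 3, and Section 4 works out two examples.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $|\cS|=\sup_{Z\in\cS}|Z|$ for a set of matrices. Functions are Borel measurable, $\|\cdot\|$ is the supremum norm, and $*$ is convolution on $[0,\infty)$.

Put $k_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$. A solution of $\CD x=g(t,x)$ is a continuous function with $x=x(0)+k_\alpha*g(\cdot,x(\cdot))$. It exists and is unique on $[0,\infty)$ when $g$ is locally bounded and globally Lipschitz in $x$, uniformly in $t$. Linear Volterra equations with integrable kernels and bounded coefficients are uniquely solved on bounded intervals by their Neumann series \cite{GLS}. Let
$$
E_\alpha(z)=\sum_{j=0}^\infty\frac{z^j}{\Gamma(\alpha j+1)},\qquad e_\alpha(t)=E_\alpha(-t^\alpha),\qquad r_\alpha=-e_\alpha'.
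$$

\begin{lemma}\label{ML}\cite{GKMR}
For $\alpha\in(0,1]$, the function $r_\alpha$ is a decreasing probability density on $(0,\infty)$ with Laplace transform $(1+\lambda^\alpha)^{-1}$. The equation $\CD x=-x+v(t)$ is equivalent to $x=e_\alpha x(0)+r_\alpha*v$. If $\alpha<1$, then $e_\alpha(t)$ lies between two positive multiples of $(1+t)^{-\alpha}$, and
$$
r_\alpha(t)=\int_0^\infty\frac{e^{-t/s}}{s}\,\nu(ds),\qquad
\nu(ds)=\frac{\sin\pi\alpha}{\pi\,(s^\alpha+2\cos\pi\alpha+s^{-\alpha})}\,\frac{ds}{s},
$$
where $\nu$ is a probability measure.
\end{lemma}

In particular,
\begin{equation}\label{nu}
\nu(ds)\le\frac\alpha2\,\frac{ds}{s}\qquad\text{if }\alpha\le\frac12 .
\end{equation}
For a bounded function $v$ on $(-\infty,T]$, define the commuting averages
$$
J_0v=v,\qquad J_sv(t)=\frac1s\int_0^\infty e^{-\tau/s}v(t-\tau)\,d\tau\quad(s>0).
$$

\begin{lemma}\label{avg}
Let $s,S>0$.
\begin{enumerate}[(i)]
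\item We have $\|J_sv\|\le\|v\|$ and $\|J_Sv-J_sJ_Sv\|\le2(s/S)\|v\|$. The function $J_sv$ is Lipschitz with constant $2\|v\|/s$.
\item If $Z$ is a real matrix function with $\|Z\|\le M$ and $Y_s=J_sZ$, then
$$
\int_0^S\big|J_S[(Z-Y_s)Y_s](t)\big|\,\frac{ds}{s}\le4M^2\qquad(t\le T).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $(J_sv)'=(v-J_sv)/s$ and $J_S-J_sJ_S=(s/S)J_s(I-J_S)$.

For (ii), translate so that $t=0$. Let $V(\tau)=e^{\tau/(2S)}Z(\tau)$ for $\tau\le0$, let $V(\tau)=0$ for $\tau>0$, and put $V_s=J_sV$. For $\tau\le0$ we have $V_s=e^{\tau/(2S)}\widetilde Y$, where $|\widetilde Y|\le M$ and $|\widetilde Y-Y_s|\le Ms/(2S)$. Hence
$$
|(Z-\widetilde Y)\widetilde Y-(Z-Y_s)Y_s|\le\frac{3M^2s}{2S}.
$$
For $\tau>0$ we have $|V_s(\tau)|\le Me^{-\tau/s}$. Together with Plancherel's theorem, this gives
\begin{align*}
\big|J_S[(Z-Y_s)Y_s](0)\big|
&\le\frac{2M^2s}{S}+\frac1S\left|\int_\R(V-V_s)V_s\,d\tau\right|\\
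&\le\frac{2M^2s}{S}+\frac1{2\pi S}\int_\R\frac{s|\omega|}{1+s^2\omega^2}\,|\widehat V(\omega)|^2\,d\omega .
\end{align*}
Now integrate against $ds/s$. Since $\int_0^\infty|\omega|(1+s^2\omega^2)^{-1}ds=\pi/2$ for $\omega\neq0$ and $\int_\R|V|^2\le M^2S$, the result is at most $(2+\pi/2)M^2$.
\end{proof}

\begin{definition}\label{stab}
The data $A(\cdot),a(\cdot)$ are admissible if $A(t)\in A_I$ for all $t$ and $a(\cdot)$ is locally bounded. Set
$$
\varepsilon_\alpha(t)=\sup\frac{|x(t)-\widetilde x(t)|}{|x(0)-\widetilde x(0)|},
$$
where the supremum is over all admissible data and all pairs of distinct solutions of \eqref{net} with those data. FIIPNN \eqref{net} is \emph{robustly Mittag-Leffler stable} at order $\alpha$ if there are $C,\lambda>0$ with $\varepsilon_\alpha(t)\le CE_\alpha(-\lambda t^\alpha)$ for all $t\ge0$.
\end{definition}

\begin{definition}\label{hier}
Let $\Omega$ be a finite probability space whose points have positive mass, and let $\Ex$ denote its expectation. A \emph{hierarchical matrix of mass} $\theta\in[0,1]$ is an operator
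$$
R=\int_0^\theta Q_s\,ds
$$
on functions on $\Omega$, where $Q_s$ is the conditional expectation with respect to a partition of $\Omega$ that becomes coarser as $s$ increases. It acts componentwise on vector functions.
\end{definition}

Such an $R$ is symmetric on $L^2(\Omega)$, and its spectrum lies in $[0,1]$.

\section{Main results}

The only standing assumption is the following.
\begin{itemize}
\item[(A)] $K(x)=Hx+K$, where $H\in\R^{n\times n}$ and $K=K_1\times\cdots\times K_n$. Each $K_i$ is a closed interval with nonempty interior, possibly unbounded.
\end{itemize}
Under (A), the network takes the form
\begin{equation}\label{net2}
\CD x=-x+Hx+P_K\left[(I-A(t)-H)x-a(t)\right].
\end{equation}
Let $\mathcal D$ be the set of matrices $\operatorname{diag}(d_1,\ldots,d_n)$ with $d_i\in[0,1]$, where $d_i=1$ whenever $K_i=\R$. Define
\begin{equation}\label{B}
\cB=\left\{H+D(I-A-H)\ \middle|\ D\in\mathcal D,\ A\in A_I\right\}.
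\end{equation}
The rows vary independently, each over a convex polytope, so $\cB$ is compact and convex. We compare \eqref{net} with the linear system
\begin{equation}\label{lin}
\CD y=-y+B(t)y,\qquad B(t)\in\cB .
\end{equation}
The \emph{gain} $G_\alpha\in[1,\infty]$ is the least constant such that $\|y\|\le G_\alpha\|f\|$ whenever $T>0$, $B:[0,T]\to\cB$, and the bounded functions $y,f$ satisfy
\begin{equation}\label{forced}
y=f+r_\alpha*(By)\quad\text{on }[0,T].
\end{equation}

\subsection{Equivalent forms of robust stability}

We first show that nothing is lost in passing from \eqref{net} to \eqref{lin}.

\begin{lemma}\label{red}
Under (A), $\varepsilon_\alpha(t)$ is the supremum of $|y(t)|$ over all solutions of \eqref{lin} with $|y(0)|=1$.
\end{lemma}

\begin{proof}
Each component of $P_K$ is a nondecreasing, nonexpansive function of one variable. Hence $P_K[w]-P_K[w']=D(w-w')$ for some $D\in\mathcal D$, and the difference of two solutions of \eqref{net2} solves \eqref{lin}.

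Conversely, let $y$ solve \eqref{lin} on $[0,T]$. Choose Borel functions $D(\cdot)$ and $A(\cdot)$ representing $B(\cdot)$ as in \eqref{B}, and put $v=(I-A-H)y$. Take $\delta>0$ such that $\delta\|v\|$ is less than the length of every $K_i$. There is a bounded function $w$ with
$$
P_K[w+\delta v]-P_K[w]=\delta Dv .
$$
Indeed, if $K_i$ has a finite left endpoint $c$, take
$$
w_i=c+\delta d_i\max\{-v_i,0\}-\delta(1-d_i)\max\{v_i,0\}.
$$
A finite right endpoint is treated symmetrically, and $w_i=0$ works if $K_i=\R$. Let $x$ solve $\CD x=(H-I)x+P_K[w(t)]$, and set $a=(I-A-H)x-w$. Then both $x$ and $x+\delta y$ solve \eqref{net2} on $[0,T]$.
\end{proof}

In particular, $\varepsilon_\alpha$ is locally bounded and lower semicontinuous. From now on we use only that $\cB$ is nonempty, compact and convex. The three theorems below therefore hold for every linear Caputo inclusion with such a set of coefficients.

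\begin{theorem}\label{equiv}
Assume (A) and let $\alpha\in(0,1]$. The following are equivalent.
\begin{enumerate}[(i)]
\item FIIPNN \eqref{net} is robustly Mittag-Leffler stable at order $\alpha$.
\item $\varepsilon_\alpha(t)\to0$ as $t\to\infty$.
\item $p\int_0^\infty e^{-pt}\varepsilon_\alpha(t)\,dt<1$ for some $p>0$.
\item $G_\alpha<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are clear.

(iii)$\Rightarrow$(iv). Denote the quantity in (iii) by $\eta$. Fix $T$ and $B(\cdot)$, and put $F=I-B$. Let $\Phi(t,s)$ be the solution operator of \eqref{lin} with initial time $s$. Its operator norm is at most $\varepsilon_\alpha(t-s)$, by Lemma \ref{red}. Write $b(t)=e^{-pt}$ and $k=bk_\alpha$. By Fubini's theorem,
$$
\mathcal Tg(t)=\int_0^te^{-p(t-s)}\Phi(t,s)g(s)\,ds
$$
is the solution $z$ of $z+k*(Fz)=b*g$. Moreover $\|\mathcal T\|\le\eta/p$.

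Let $\mathcal Uw$ be the solution $z$ of $z+k*(Fz)=k*w$. The operator $\mathcal U$ is bounded on $[0,T]$, and we claim that its norm has a bound independent of $T$ and $B(\cdot)$. Choose $\widetilde k\in C_c^\infty(0,\infty)$ with $\|k-\widetilde k\|_{L^1}\le(2+2|I-\cB|)^{-1}$. Then $\widetilde k=b*h$ with $h=\widetilde k'+p\widetilde k$. With $\varphi=(k-\widetilde k)*w$, uniqueness gives
$$
\mathcal Uw=\mathcal T(h*w)+\varphi-\mathcal U(F\varphi).
$$
Thus $\|\mathcal U\|\le(\eta/p)\|h\|_{L^1}+\frac12+\frac12\|\mathcal U\|$, which proves the claim.

Now let $y$ solve \eqref{forced}, and put $z=y-f$ and $w=Bf$. By Lemma \ref{ML},
\begin{equation}\label{z}
z+k_\alpha*(Fz)=k_\alpha*w .
\end{equation}
The binomial series gives $1-(1-q)^\alpha=\sum_{j\ge1}c_jq^j$, with $c_j\ge0$ and $\sum c_j=1$. Taking $q=p/(\lambda+p)$, we find
$$
\left(\frac{\lambda}{\lambda+p}\right)^\alpha=1-\frac{\widehat\mu(\lambda)}{\lambda+p},\qquad
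\widehat\mu(\lambda)=p\sum_{j\ge1}c_j\left(\frac p{\lambda+p}\right)^{j-1}.
$$
Here $\widehat\mu$ is the Laplace transform of a positive measure $\mu$ of mass $p$. Convolving \eqref{z} with $\delta_0-b*\mu$, where $\delta_0$ is the Dirac mass, yields
$$
z+k*(Fz)=k*w+b*\mu*z .
$$
Hence $z=\mathcal Uw+\mathcal T(\mu*z)$, and $(1-\eta)\|z\|\le\|\mathcal U\|\,|\cB|\,\|f\|$. This proves (iv).

(iv)$\Rightarrow$(i). For $L\ge2$, let $\psi(t)=(1+t/L)^{-\alpha}$ if $\alpha<1$, and $\psi(t)=e^{-t/L}$ if $\alpha=1$. We claim that
$$
\delta_L:=\sup_{t>0}\int_0^tr_\alpha(\tau)\left(\frac{\psi(t-\tau)}{\psi(t)}-1\right)d\tau\longrightarrow0\qquad(L\to\infty).
$$
This is immediate for $\alpha=1$. For $\alpha<1$ the ratio equals $(1-\tau/\ell)^{-\alpha}$, with $\ell=L+t$. The range $\tau\le\ell/2$ contributes at most $\int_0^\infty r_\alpha(\tau)\min\{1,2\tau/L\}\,d\tau$. Since $r_\alpha$ decreases, the remaining range contributes at most
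$$
\frac{\ell\,r_\alpha(\ell/2)}{1-\alpha}\le\frac{4e_\alpha(L/4)}{1-\alpha}.
$$
Both bounds tend to zero.

Fix $L$ with $\delta_L|\cB|G_\alpha\le1/2$. If $y$ solves \eqref{lin}, then $y/\psi$ solves \eqref{forced} on any $[0,T]$, with
$$
\|f\|\le\|e_\alpha/\psi\|\,|y(0)|+\delta_L|\cB|\,\|y/\psi\| .
$$
Since $e_\alpha/\psi$ is bounded on $[0,\infty)$, we get $|y(t)|\le C\psi(t)|y(0)|$ with a uniform $C$. Lemmas \ref{ML} and \ref{red} now give (i).
\end{proof}

\begin{remark}
By (iii), a network that is not robustly stable has $\limsup_{t\to\infty}\varepsilon_\alpha(t)\ge1$. So there is no uniform decay slower than the Mittag-Leffler rate.
\end{remark}

\begin{remark}
Robust stability implies that, for constant data, there is a unique equilibrium and it is globally Mittag-Leffler stable. Indeed, $I-B$ is nonsingular for every $B\in\cB$, since a kernel vector would give a constant solution of \eqref{lin}. By compactness, the right side $g$ of \eqref{net2} satisfies $|g(x)-g(x')|\ge c|x-x'|$ for some $c>0$. By invariance of domain, $g$ is a bijection.

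The hypotheses of \cite{WLH} make all matrices in $\cB$ strict contractions in one weighted $\ell^1$ norm. They therefore give $G_\alpha<\infty$ at every order, and Theorems 3.1 and 3.2 of \cite{WLH} are recovered.
\end{remark}

\subsection{Dependence on the order}

The next lemma transfers a bound on the gain from the time axis to the state space of a Markov process.

\begin{lemma}\label{lift}
Suppose that $G_\beta<\infty$. Let $(\xi_s)$ be a time-homogeneous right-continuous Markov process on a finite set or an interval $\Omega$. Assume that its lifetime $\zeta$ is almost surely positive and finite from every starting point. Put
$$
P_sv(\omega)=\Ex_\omega[v(\xi_s);\,s<\zeta],\qquad R=\int_0^\infty r_\beta(s)P_s\,ds .
$$
Then, for every $B:\Omega\to\cB$ and every bounded $f$, the equation $y=f+R(By)$ has a solution with $\|y\|\le G_\beta\|f\|$.
\end{lemma}

\begin{proof}
Along each path, let $X$ be the bounded solution of
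$$
X(s)=f(\xi_s)+\int_s^\zeta r_\beta(s'-s)B(\xi_{s'})X(s')\,ds',\qquad0\le s<\zeta .
$$
In the variable $t=\zeta-s$ this is \eqref{forced} at order $\beta$. Hence $|X(s)|\le G_\beta\|f\|$. The Neumann series shows that $X(0)$ is a measurable functional of the path, and that $X(s)$ is the same functional of the path shifted by $s$.

Define $y(\omega)=\Ex_\omega X(0)$. The Markov property gives
$$
\Ex_\omega[B(\xi_s)X(s);\,s<\zeta]=P_s(By)(\omega).
$$
Taking expectations in the equation for $X(0)$ finishes the proof.
\end{proof}

\begin{theorem}\label{order}
Assume (A). Then $G_\alpha\le G_\beta$ for $0<\alpha<\beta\le1$. The set of orders at which FIIPNN \eqref{net} is robustly Mittag-Leffler stable is empty, or is $(0,\alpha^*)$ for some $\alpha^*\in(0,1]$, or is $(0,1]$.
\end{theorem}

\begin{proof}
Suppose that $G_\beta<\infty$. Let $(\sigma_s)$ be the stable subordinator with $\Ex e^{-\lambda\sigma_s}=\exp(-s\lambda^{\alpha/\beta})$. Apply Lemma \ref{lift} on $\Omega=(0,T]$ to $\xi_s=\xi_0-\sigma_s$, killed when it leaves $\Omega$. Then $R$ is convolution with a measure whose Laplace transform is
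$$
\int_0^\infty r_\beta(s)\exp(-s\lambda^{\alpha/\beta})\,ds=\frac1{1+\lambda^\alpha}.
$$
Thus $Rv=r_\alpha*v$. Since the solution of \eqref{forced} is unique, $G_\alpha\le G_\beta$.

The densities $r_\alpha$ depend continuously on $\alpha$ pointwise, hence in $L^1$ by Scheff\'e's lemma. If $G_\beta|\cB|\,\|r_\alpha-r_\beta\|_{L^1}\le1/2$, then moving $(r_\alpha-r_\beta)*(By)$ into the forcing term shows that $G_\alpha\le2G_\beta$. So the set of orders with finite gain is also open in $(0,1]$. It remains to apply Theorem \ref{equiv}.
\end{proof}

We call $\alpha^*$ the \emph{critical order}, with $\alpha^*=0$ in the first case and $\alpha^*=1$ in the last. By \cite{MP}, the last case is exactly the one in which the systems $y'=(B-I)y$, $B\in\cB$, have a common strict convex Lyapunov function.

\subsection{A necessary and sufficient condition for a positive critical order}

The Riccati equation $Z'=Z^2$ carries $Z$ to $Z(I-hZ)^{-1}$ in time $h$.

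\begin{definition}\label{barrier}
A \emph{convex barrier} for $\cB$ is a uniformly bounded family $(\cS_\theta)_{0\le\theta\le1}$ of convex sets of matrices such that $\cB\subset\cS_0$ and, whenever $Z\in\cS_\theta$ and $0\le h\le1-\theta$, the matrix $I-hZ$ is invertible and
$$
Z(I-hZ)^{-1}\in\cS_{\theta+h}.
$$
\end{definition}

We also use Euler's scheme with a convex hull taken after each step:
\begin{equation}\label{euler}
\cZ_0^m=\cB,\qquad \cZ_{j+1}^m=\operatorname{conv}\left\{Y+\frac1mY^2\ \middle|\ Y\in\cZ_j^m\right\}.
\end{equation}
All these sets are compact and convex.

\begin{theorem}\label{main}
Assume (A). The following are equivalent.
\begin{enumerate}[(a)]
\item FIIPNN \eqref{net} is robustly Mittag-Leffler stable at some order in $(0,1]$, that is, $\alpha^*>0$.
\item There is a constant $C$ such that
$$
\Ex|y|\le C\,\|y-R(By)\|
$$
for every hierarchical matrix $R$ on any $\Omega$, every $B:\Omega\to\cB$ and every $y:\Omega\to\R^n$.
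\item The set $\cB$ has a convex barrier.
\item There is an integer $m\ge e^6$ such that $|\cZ_j^m|\le\frac16\log m$ for $0\le j<m$.
\end{enumerate}
If (d) holds, then \eqref{net} is robustly Mittag-Leffler stable at every order $\alpha\le1/(8m^3)$.
\end{theorem}

\begin{proof}
\emph{(a)$\Rightarrow$(b).} By Theorem \ref{equiv}, $G_\beta<\infty$ for some $\beta$. We show that hierarchical matrices are covered by Lemma \ref{lift}, whatever the value of $\beta$.

Write $R=\sum_{j=0}^Nc_j\Pi_j$. Here $\Pi_0=I,\Pi_1,\ldots,\Pi_N$ are conditional expectations for successively coarser partitions, $c_j\ge0$, and $\sum c_j\le1$. Suppose first that $c_0>0$ and $\sum c_j<1$. Put $\Pi_{N+1}=0$ and
$$
\theta_j=c_0+\cdots+c_j,\qquad p_j=(1/\theta_j-1)^{1/\beta}.
$$
The operators $\Pi_j-\Pi_{j+1}$ are mutually orthogonal projections with sum $I$, and $R=\sum_j\theta_j(\Pi_j-\Pi_{j+1})$. Define
$$
L=\sum_{j=0}^Np_j(\Pi_j-\Pi_{j+1})=p_NI+\sum_{j=1}^N(p_{j-1}-p_j)(I-\Pi_j).
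$$
Since $p_0\ge\cdots\ge p_N>0$, the matrix $-L$ generates a Markov chain on $\Omega$ killed at rate $p_N$. By Lemma \ref{ML},
$$
\int_0^\infty r_\beta(s)e^{-sL}\,ds=\sum_{j=0}^N\frac{\Pi_j-\Pi_{j+1}}{1+p_j^\beta}=R .
$$
Lemma \ref{lift} shows that the linear map $y\mapsto y-R(By)$ is onto. As the space is finite-dimensional, the map is invertible, and $\|y\|\le G_\beta\|y-R(By)\|$. By continuity this inequality holds for all admissible $c_j$, and it implies (b).

\medskip
\emph{(b)$\Rightarrow$(c).} By (b), the map $y\mapsto y-R(By)$ is injective, hence invertible. Associate with the pair $(R,B)$ the matrix $Z$ defined by
$$
Zv=\Ex[By],\qquad\text{where } y=v+R(By),\quad v\in\R^n .
$$
Let $\cS_\theta$ be the set of all matrices obtained in this way from hierarchical matrices of mass $\theta$. Then $\cS_0=\cB$ and $|\cS_\theta|\le\sqrt n\,C|\cB|$.

Take two pairs of mass $\theta$, with associated matrices $Z_1$ and $Z_2$. Form the disjoint union of their probability spaces with weights $t$ and $1-t$, where $0<t<1$, and let each $Q_s$ act separately on the two parts. The resulting pair has mass $\theta$ and associated matrix $tZ_1+(1-t)Z_2$. Thus $\cS_\theta$ is convex.

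Finally, let $Z\in\cS_\theta$ come from $(R,B)$, and let $0\le h\le1-\theta$. Then $R+h\Ex$ is hierarchical of mass $\theta+h$. Let $Z'\in\cS_{\theta+h}$ be associated with $(R+h\Ex,B)$. Its defining equation reads $y=(v+hZ'v)+R(By)$, so $Z'=Z(I+hZ')$. It follows that $(I-hZ)(I+hZ')=I$ and $Z'=Z(I-hZ)^{-1}$.

\medskip
\emph{(c)$\Rightarrow$(d).} Suppose that $|\cS_\theta|\le M_0$ for all $\theta$. Put $h=1/m$ and
$$
\delta_j=\max_{Y\in\cZ_j^m}\operatorname{dist}(Y,\cS_{jh}),
$$
so that $\delta_0=0$. For $Z\in\cS_{jh}$ with $j<m$, the matrix $Z'=Z(I-hZ)^{-1}\in\cS_{(j+1)h}$ satisfies $Z'-Z-hZ^2=h^2Z^2Z'$. The distance to a convex set is a convex function. Hence, as long as $\delta_j\le1$,
$$
\delta_{j+1}\le\big(1+(2M_0+1)h\big)\delta_j+M_0^3h^2 .
$$
If $m\ge M_0^3e^{2M_0+1}$, induction gives $\delta_j\le M_0^3e^{2M_0+1}/m\le1$ for all $j\le m$. Thus $|\cZ_j^m|\le M_0+1$, and (d) holds for all large $m$.

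\medskip
\emph{(d)$\Rightarrow$(a).} Put $M=\frac16\log m$, so that $1\le M\le m/2$. Let $\alpha\le1/(8m^3)$. We bound $G_\alpha$ by splitting the memory kernel into $m$ parts of equal mass and eliminating them one at a time, starting with the fastest.

\smallskip
\emph{Step 1. The decomposition.} Let $y$ solve \eqref{forced}. Extend $y$ and $f$ by zero to $t<0$, and extend $B$ by a fixed element of $\cB$. Put $u=By$ and $U=\|u\|\le M\|y\|$. Choose $0=s_0<s_1<\cdots<s_m=\infty$ with $\nu((s_j,s_{j+1}))=1/m$. For $0\le j<m$ set
$$
R_j=\int_{s_j}^{s_{j+1}}J_s\,\nu(ds),\qquad u_j=J_{s_j}u,\qquad y_j=\sum_{i=j}^{m-1}R_iu ,
$$
and set $y_m=0$. Then $\|R_j\|\le1/m$, $\|y_j\|\le U$, and $y_0=y-f$. By \eqref{nu} and Lemma \ref{avg}(i),
\begin{equation}\label{e1}
\|R_ju-R_ju_j\|\le2U\int_{s_j}^\infty\frac{s_j}{s}\,\nu(ds)\le\alpha U .
\end{equation}

Define matrix functions by $Z_0=B$ and, for $0\le j\le m-2$,
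$$
Z_{j+1}=m\int_{s_j}^{s_{j+1}}J_{s_{j+1}}\Big[J_sZ_j+\frac1m(J_sZ_j)^2\Big]\,\nu(ds).
$$
All the averages here are taken with respect to probability measures. By \eqref{euler} and induction, $Z_j(t)\in\cZ_j^m$ for all $t$. Hence $\|Z_j\|\le M$. Put
$$
\rho_j=\|u_j-Z_jy_j\|,\qquad\text{so that }\rho_0\le M\|f\| .
$$

\smallskip
\emph{Step 2. Passing from one scale to the next.} We claim that
\begin{equation}\label{rec}
\rho_{j+1}\le\Big(1+\frac Mm\Big)\rho_j+\frac{2M^2U}{m^2}\qquad(0\le j\le m-2).
\end{equation}
Write $S=s_{j+1}$, $Z=Z_j$, $Y_s=J_sZ$ and $v=y_{j+1}$. The function $v$ is Lipschitz with constant $\int_S^\infty(2U/s)\,\nu(ds)\le\alpha U/S$. Therefore, for every bounded matrix function $V$,
\begin{equation}\label{e2}
\|J_s(Vv)-(J_sV)v\|\le\alpha U\|V\|\qquad(s\le S).
\end{equation}
Since $y_j=v+R_ju$, we have $\|u_j-Zv\|\le\rho_j+MU/m$. Using \eqref{e1} and \eqref{e2}, we obtain
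$$
\|R_ju-(R_jZ)v\|\le\alpha U+\frac1m\Big(\rho_j+\frac{MU}m\Big)+\frac{\alpha MU}m .
$$
Put $V=Z+Z(R_jZ)$, so that $\|V\|\le2M$. Substituting the last estimate into $Zy_j=Zv+Z(R_ju)$ gives
\begin{equation}\label{e3}
\|u_j-Vv\|\le\Big(1+\frac Mm\Big)\rho_j+\frac{M^2U}{m^2}+2\alpha MU .
\end{equation}

We now apply $J_S$. For $j\ge1$, \eqref{nu} gives $1/m\le\frac\alpha2\log(S/s_j)$, and so $s_j/S\le\alpha m/2$. This bound is trivial for $j=0$. By Lemma \ref{avg}(i) and \eqref{e2},
\begin{equation}\label{e4}
\|u_{j+1}-J_Su_j\|\le\alpha mU,\qquad\|J_S(Vv)-(J_SV)v\|\le2\alpha MU .
\end{equation}
Furthermore,
$$
J_SV-Z_{j+1}=m\int_{s_j}^S(J_SZ-J_SJ_sZ)\,\nu(ds)+\int_{s_j}^SJ_S[(Z-Y_s)Y_s]\,\nu(ds).
$$
By \eqref{nu} and the two parts of Lemma \ref{avg},
\begin{equation}\label{e5}
\|J_SV-Z_{j+1}\|\le\alpha mM+2\alpha M^2 .
\end{equation}
Combine \eqref{e3}--\eqref{e5}, using $\|v\|\le U$. The terms containing $\alpha$ add up to
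$$
\alpha U(4M+m+mM+2M^2)\le8\alpha mMU\le\frac{M^2U}{m^2}.
$$
This proves \eqref{rec}.

\smallskip
\emph{Step 3. The bound on the gain.} By \eqref{rec}, for $0\le j<m$,
$$
\rho_j\le\rho:=e^M\Big(M\|f\|+\frac{2M^2U}m\Big).
$$
From \eqref{e1} and $\|u_j\|\le M\|y_j\|+\rho$ we get
$$
\|y_j\|\le\|y_{j+1}\|+\frac{M\|y_j\|+\rho}{m}+\alpha U .
$$
Iterate this downwards from $y_m=0$. Since $(1-M/m)^{-m}\le e^{2M}$,
$$
\|y_0\|\le e^{2M}(\rho+\alpha mU)\le Me^{3M}\|f\|+\frac{3M^3e^{3M}}{m}\|y\| .
$$
As $m=e^{6M}$, the last coefficient equals $3(Me^{-M})^3\le3e^{-3}<1/2$. Since $y=y_0+f$, it follows that $G_\alpha\le2(1+Me^{3M})$. Theorem \ref{equiv} gives robust Mittag-Leffler stability at order $\alpha$.
\end{proof}

The Riccati solution starting from a single matrix $B$ is $B(I-\theta B)^{-1}$. It survives up to time one exactly when $B$ has no real eigenvalue in $[1,\infty)$. The effect of time variation is thus contained entirely in the convexity requirement. In the following case that requirement is automatic.

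\begin{corollary}\label{rank}
Assume (A), and suppose that any two matrices in $\cB$ differ by a matrix of rank at most one. This holds, for instance, if only one row of $\cB$ varies. Then $\alpha^*>0$ if and only if no matrix in $\cB$ has a real eigenvalue in $[1,\infty)$.
\end{corollary}

\begin{proof}
A convex barrier makes $I-\theta B$ invertible for all $\theta\in[0,1]$ and $B\in\cB$. This proves necessity.

Conversely, put $\cS_\theta=\{B(I-\theta B)^{-1}\mid B\in\cB\}$. These sets are uniformly bounded and are carried into one another by the Riccati flow. Also $\cS_0=\cB$. Let $\theta>0$, and let $B_t=(1-t)B_0+tB_1$ with $B_0,B_1\in\cB$. By the Sherman--Morrison formula, $(I-\theta B_t)^{-1}$ moves continuously along a straight line. As $t$ runs over $[0,1]$, it therefore covers the segment between its endpoints. Since
$$
B(I-\theta B)^{-1}=\theta^{-1}\left[(I-\theta B)^{-1}-I\right],
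$$
the set $\cS_\theta$ is convex. Theorem \ref{main} applies.
\end{proof}

\begin{remark}
Theorem \ref{main} characterizes the positivity of $\alpha^*$. It does not give a formula for its value, and the bound $1/(8m^3)$ is not meant to be sharp. The necessity statements use the freedom to vary both $A(\cdot)$ and $a(\cdot)$. For networks with constant data we assert only sufficiency.
\end{remark}

\section{Examples}

The two examples below are computed exactly. The first applies Corollary \ref{rank}, and the second shows that its rank hypothesis cannot be relaxed to rank two.

\begin{example}
Take $K=\R^n$ and a companion matrix, so that \eqref{net} with zero input becomes
$$
\CD x_i=x_{i+1}\quad(1\le i<n),\qquad \CD x_n=-\sum_{j=0}^{n-1}c_j(t)x_{j+1},
$$
where $\underline c_j\le c_j(t)\le\overline c_j$. Only the last row varies, and the characteristic polynomial of $B-I$ is $s^n+\sum_jc_js^j$. By Corollary \ref{rank}, $\alpha^*>0$ if and only if
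$$
s^n+\underline c_{n-1}s^{n-1}+\cdots+\underline c_0>0\qquad\text{for all }s\ge0 .
$$
One polynomial decides the question, however quickly the coefficients vary and however large their finite upper bounds are.

For instance, let $n=2$, $c_0(t)\in[1,100]$ and $c_1(t)\in[-1,50]$. The polynomial is $s^2-s+1$, so $\alpha^*>0$. Its roots are $e^{\pm i\pi/3}$, so Matignon's criterion \cite{Mat} gives $\alpha^*\le2/3$.
\end{example}

\begin{example}
Let $0<c\le1$, $k>0$, $K=[-1,1]^3$, and
$$
H=\begin{pmatrix}1-c&-k&k\\0&0&0\\0&1&0\end{pmatrix},\qquad
A=\begin{pmatrix}c&-k&k\\a_{21}&1&0\\0&-1&1\end{pmatrix},\qquad a_{21}\in[-1,1].
$$
Then
$$
\cB=\left\{\begin{pmatrix}1-c&k\sigma&-k\sigma\\w&0&0\\0&1&0\end{pmatrix}\ \middle|\ \sigma,w\in[-1,1]\right\}.
$$
We show that $\alpha^*>0$ if and only if $k<4c$, by checking condition (b) of Theorem \ref{main}.

Suppose that $k<4c$. Let $R$ be hierarchical and $f=y-R(By)$. The components of $y$ satisfy
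$$
y_2-y_3=(I-R)R(wy_1)+(I-R)f_2-f_3 .
$$
On $L^2(\Omega)$, the operators $R$ and $I-R$ have norm at most $1$, and $(I-R)R$ has norm at most $1/4$. The equation for $y_1$ therefore gives
$$
\|y_1\|_{L^2}\le\Big(1-c+\frac k4\Big)\|y_1\|_{L^2}+(1+2k)\|f\| .
$$
This bounds $y_1$, and then $y_2$ and $y_3$, by a fixed multiple of $\|f\|$. So (b) holds.

Suppose that $k\ge4c$. Take $\Omega=\{-1,1\}$ with equal weights, $R=\frac12(I+\Ex)$, $\sigma(\omega)=\omega$ and $w(\omega)=4c\omega/k$. Then
$$
y(\omega)=\left(1,\ 2c\omega/k,\ c\omega/k\right)^\top
$$
satisfies $y=R(By)$. So (b) fails.

For comparison, the characteristic polynomial of the frozen linearization $B-I$ is
$$
s^3+(2+c)s^2+(1+2c-k\sigma w)s+c .
$$
All these polynomials are Hurwitz exactly when $(2+c)(1+2c-k)>c$. Two choices of the parameters show that neither property implies the other.
\begin{itemize}
\item For $c=1/4$ and $k=1$, every frozen linearization is Hurwitz, but the network is not robustly stable at any order.
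\item For $c=1$ and $k=3$, some frozen linearization has eigenvalues with positive real part, but the network is robustly Mittag-Leffler stable at all sufficiently small orders.
\end{itemize}
\end{example}

\begin{thebibliography}{99}
\bibitem{WLH} Z.B. Wu, J.D. Li, N.J. Huang, A new system of global fractional-order interval implicit projection neural networks, arXiv:1611.06665 (2016).

\bibitem{WZH} Z.B. Wu, Y.Z. Zou, N.J. Huang, A system of fractional-order interval projection neural networks, \textit{J. Comput. Appl. Math.} \textbf{294} (2016) 389-402.

\bibitem{FBMT} T.L. Friesz, D. Bernstein, N.J. Mehta, R.L. Tobin, S. Ganjalizadeh, Day-to-day dynamic network disequilibria and idealized traveler information systems, \textit{Oper. Res.} \textbf{42} (1994) 1120-1136.

\bibitem{CDSZ} W. Chen, H. Dai, Y. Song, Z. Zhang, Convex Lyapunov functions for stability analysis of fractional order systems, \textit{IET Control Theory Appl.} \textbf{11} (2017) 1070-1074.

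\bibitem{TT} H.T. Tuan, H. Trinh, Stability of fractional-order nonlinear systems by Lyapunov direct method, \textit{IET Control Theory Appl.} \textbf{12} (2018) 2417-2422.

\bibitem{Mat} D. Matignon, Stability results for fractional differential equations with applications to control processing, in: Computational Engineering in Systems Applications, Vol. 2, Lille, 1996, 963-968.

\bibitem{LC} J.G. Lu, Y.Q. Chen, Robust stability and stabilization of fractional-order interval systems with the fractional order $\alpha$: the $0<\alpha<1$ case, \textit{IEEE Trans. Automat. Control} \textbf{55} (2010) 152-158.

\bibitem{CDT} N.D. Cong, T.S. Doan, H.T. Tuan, Asymptotic stability of linear fractional systems with constant coefficients and small time-dependent perturbations, \textit{Vietnam J. Math.} \textbf{46} (2018) 665-680.

\bibitem{HTV} S.H. HosseinNia, I. Tejado, B.M. Vinagre, Stability of fractional order switching systems, \textit{Comput. Math. Appl.} \textbf{66} (2013) 585-596.

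\bibitem{MP} A.P. Molchanov, Ye.S. Pyatnitskiy, Criteria of asymptotic stability of differential and difference inclusions encountered in control theory, \textit{Systems Control Lett.} \textbf{13} (1989) 59-64.

\bibitem{Baz} E. Bazhlekova, Subordination principle for fractional evolution equations, \textit{Fract. Calc. Appl. Anal.} \textbf{3} (2000) 213-230.

\bibitem{Kol} V.N. Kolokoltsov, Chronological operator-valued Feynman--Kac formulae for generalized fractional evolutions, arXiv preprint (2017).

\bibitem{DMS} C. Dellacherie, S. Mart\'inez, J. San Mart\'in, Inverse $M$-Matrices and Ultrametric Matrices, Lecture Notes in Mathematics 2118, Springer, Cham, 2014.

\bibitem{Mil} G.W. Milton, The Theory of Composites, Cambridge University Press, Cambridge, 2002.

\bibitem{Li} C.G. Li, Behavior of the Caputo time fractional equations as the order $\alpha\to0^+$: the resolvent limit and its stochastic interpretation, arXiv:2611.19735 (2026).

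\bibitem{GLS} G. Gripenberg, S.O. Londen, O. Staffans, Volterra Integral and Functional Equations, Cambridge University Press, Cambridge, 1990.

\bibitem{GKMR} R. Gorenflo, A.A. Kilbas, F. Mainardi, S.V. Rogosin, Mittag-Leffler Functions, Related Topics and Applications, Springer, Berlin, 2014.
\end{thebibliography}
\end{document}
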